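# How Far Should a Deep Walker Go? Choosing the Number and Length of Random Walks Without Knowing the Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random-walk embedding methods must divide a budget of $K$ steps between the number $N$ and the length $L$ of their walks. Kloepfer, Aviles-Rivero and Heydecker derived a rule for this choice, but it depends on a bias constant $g$ of the graph, which is rarely known. We ask what it costs not to know $g$. Firstly, we prove that it costs only an absolute constant factor. A sequential rule selects $N$ and $L$ so that the co-occurrence matrix meets the bound of the best choice, on every strongly connected graph and from every starting distribution. Secondly, we show that the resulting rate $(g/K)^{1/3}$ is minimax optimal, even among methods that are told $g$. Thirdly, we show that the cost rises to a factor of order $\log K$ in the budget if the walk lengths are planned in advance, or if the co-occurrence matrix is replaced by a general bounded objective. The main tool is a square function inequality for co-occurrence counts that needs no stationarity, reversibility or mixing assumption.

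## 1 Introduction

Vertex embeddings turn a graph into vectors on which standard learning methods can work. DeepWalk [1] and its successors compute them in two stages. They first sample $N$ random walks of length $L$ and count the vertex pairs that occur within a window of size $T$. They then fit a language model to these counts.

The first stage involves a trade-off. Short walks remember their starting distribution, while few walks give noisy counts. Kloepfer, Aviles-Rivero and Heydecker [2] bounded the error of each normalised count, with probability $1-\delta$, by

$$\frac{g}{L-T}+\sqrt{\frac{\log(2/\delta)}{2N}},$$

where $g$ depends on the graph. For a budget $K$ and fixed $\delta$, the bound is minimised by $N\asymp(K/g)^{2/3}$ and is then of order $(g/K)^{1/3}$. They suggest $g\approx1$ when nothing better is available. On a graph with large $g$, this default gives a bound of order $gK^{-1/3}$, which is vacuous once $g\ge K^{1/3}$.

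Can the walks themselves find the right length? The obvious approach tries all dyadic lengths and compares the results, which spreads the budget over about $\log K$ candidates. We show that this loss can be avoided.

**Contributions.** After describing the problem and the algorithm (Section 3), we provide the following analysis (Section 4).

- In Section 4.1, we prove that the fluctuations of co-occurrence counts are summable over all dyadic walk lengths, apart from a term controlled by the bias. (Theorem 3)
- In Section 4.2, we deduce that a sequential rule matches the bound of the best pair $(N,L)$ up to an absolute constant. It uses no information about the graph other than the walks. (Theorem 5, Corollary 6)
- In Section 4.3, we prove that the rate is optimal. We also prove that both sequential sampling and the structure of co-occurrence counts are needed. (Theorems 8 and 9)

## 2 Related Work

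**Analyses of Random-Walk Corpora.** Qiu et al. [3] identified the limit of the DeepWalk corpus as $L\to\infty$. A concentration bound in terms of the mixing time followed in [4], and the joint limit in $N$ and $L$ was treated in [2]. Leskelä and Dreveton [5] bound the error of empirical frequencies from several paths in terms of a pseudo-spectral gap. Using any of these bounds to choose $L$ requires a mixing parameter, and estimating one needs a sample that grows with the graph [6]. Bensimon, Kontorovich and Wolfer [7] avoid mixing parameters when estimating a transition matrix in a Rényi divergence rate, which is a different target from ours. The comparison of one long run with many short ones is classical in simulation [8].

**Adaptive Methods & Comparison to Our Work.** Several of our ingredients are known.

- Selecting a scale by comparing estimates is Lepski's method [9].
- Exploiting the small variance of differences between levels is the idea of multilevel Monte Carlo [10].
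- Inner products of independent samples are a standard way to test a mean in $\ell_2$ [11], [12].
- Repeated noisy votes are used in noisy search [13].
- For stationary processes, square summability of dyadic differences of averages is a classical fact of ergodic theory [14].

For restarting general randomised algorithms, a logarithmic overhead is unavoidable [15]. Theorem 9 shows that the same is true for general Markov chain averages. To our knowledge, the new points here are the square function inequality for co-occurrence counts from an arbitrary start, the adaptation without overhead that it permits, and the lower bounds.

## 3 Formal Description of the Tuning Problem

### 3.1 Generation of the Corpus

Let $G$ be a finite weighted graph on a vertex set $V$. It may be directed or periodic, and may have loops. We assume that its transition matrix $P$ is irreducible, with stationary distribution $\pi$. Walks $(V_t)_{t\ge0}$ start from an arbitrary distribution $f$. Put

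$$Y_t(v,c)=\mathbf 1\{V_t=v\}\,\frac1T\sum_{r=1}^T\mathbf 1\{V_{t+r}=c\},\qquad \operatorname{Sym}X=\frac{X+X^\top}2 .$$

Fix $b\in\{0,1\}$. A walk with $L(M)=(b+1)M+T$ vertices yields

$$A(M)=\operatorname{Sym}\frac1M\sum_{bM\le t<(b+1)M}Y_t .$$

The normalised co-occurrence matrix $m/|\mathcal D|$ is the mean of $N$ independent copies of $A(M)$. For $b=0$ this is exactly the corpus of [2]. For $b=1$ the first half of the windows is discarded as burn-in. The target is $\omega=\operatorname{Sym}\mathbb E_\pi Y_0$, whose row sums are $\pi$.

Fix a symmetric set of pairs $\mathcal E\subseteq V\times V$. We measure errors in the norm given by

$$\langle X,X'\rangle=\sum_{e\in\mathcal E}X(e)X'(e).$$

A single pair and its transpose give the entrywise error of [2], up to a factor $\sqrt2$. The choice $\mathcal E=V\times V$ gives the Frobenius norm. Define

$$U(M)=\sup_{M'\ge M}\|\mathbb EA(M')-\omega\|,\qquad g=\sup_M\Big\|\sum_{t<M}(\operatorname{Sym}\mathbb EY_t-\omega)\Big\| .$$

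Thus $U$ is the smallest nonincreasing bound on the bias, and $U(M)\le(b+1)g/M$.

By irreducibility, some signed measure $\xi$ solves $\xi(I-P)=f-\pi$. For any such $\xi$,

$$\sum_{s\le t<s'}(fP^t-\pi)=\xi P^s-\xi P^{s'},\qquad\text{and hence}\qquad g\le2\|\xi\|_1<\infty. \tag{1}$$

The last step holds because $\mathbb EY_t$ is $\operatorname{diag}(fP^t)$ times a fixed stochastic matrix.

Let $\delta\in(0,1)$ and $\lambda=\log(2/\delta)$. Our benchmark is the bound of [2] with the true bias, optimised over the walk length:

$$\varepsilon^\star(K)=\inf_{M\ge1}\Big\{U(M)+\sqrt{\lambda L(M)/K}\Big\}.$$

### 3.2 Selection of the Hyperparameters

A *rule* with budget $K$ makes at most $K$ moves and then outputs an estimate. Each move starts a new walk or extends an existing walk by one vertex, and may depend on everything seen so far. A rule is *planned* if its list of walk lengths depends only on $K$, $T$ and $\delta$.

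Our rule uses the levels $M_k=2^kT$, $k\ge0$, and the differences

$$D_k=\tfrac12\big(A(M_{k+1})-A(M_k)\big).$$

Both terms are computed from the same walk. A copy of $D_k$ therefore costs at most $5M_k$ moves, and $\|D_k\|\le1$. Set

$$R=\lceil8\lambda\rceil,\qquad K_0=\frac K{2R},\qquad \sigma_k^2=\frac{\Lambda M_k}{K_0},\qquad J=\min\{k\ge0:\sigma_k\ge1\}.$$

Here $\Lambda$ is a large absolute constant. We take $\Lambda=10^9$ and do not optimise constants.

> **Algorithm 1: Test($k$).** Write $\sigma=\sigma_k$. Repeat the following round with fresh walks. Accept as soon as the "small" votes outnumber the "large" votes.
> 1. Draw two independent samples $(X_i)$ and $(X'_i)$ of $D_k$, each of size $n_0=\lceil100/\sigma\rceil$. Put $W=n_0^{-2}\sum_{i,j}\langle X_i,X_j'\rangle^2$ and $\hat h=2\sqrt W+\sigma$.
> 2. Draw two further samples, each of size $n=\lceil20\hat h/\sigma^2\rceil$. Let $Z$ be the inner product of their means.
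> 3. Vote "small" if $Z\le4\sigma^2$, and "large" otherwise.

> **Algorithm 2: Self-tuned corpus.**
> 1. Perform $R$ independent *descents*. A descent starts at $\ell=J$. While $\ell>0$, it runs Test($\ell-1$) and lowers $\ell$ by one upon acceptance. It returns $\ell$ when $\ell=0$, or when the next walk would take its cost above $K_0$.
> 2. Let $\hat\ell$ be the lower median of the returned levels. Put $L=L(M_{\hat\ell})$ and $N=\lfloor K/(2L)\rfloor$.
> 3. Return the corpus of $N$ fresh walks of length $L$.

The total cost is at most $K$. A test never rejects. When halving the length would matter, the test is likely to run until the descent has spent its budget.

## 4 Theoretical Analysis

We first bound the fluctuations of the $D_k$, which determine the cost of the tests. We then analyse Algorithm 2, and finally prove the lower bounds. The letters $C$ and $c$ in bounds denote positive absolute constants.

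### 4.1 Fluctuations of Vertex Co-Occurrences

For a sequence $y$ and an integer interval $I$, write $y(I)=\sum_{t\in I}y_t$, and let

$$\Delta_k(y)=\frac{y[M_k,2M_k)-y[0,M_k)}{2M_k}.$$

Fix a pair $(v,c)$. Let $z_t=Y_t(v,c)$ for a walk started at $v$, with $z_t=0$ for $t<0$. By the strong Markov property, the count sequence from any other start is $(z_{t-H})_t$. Here $H$ is the hitting time of $v$, and is independent of $z$.

Put $\Gamma(m)=\mathbb Ez[0,m)$. Every interval $I$ of length at most $m$ satisfies

$$\mathbb Ez(I)\le\Gamma(m),\qquad \mathbb Ez(I)^2\le2\Gamma(m)\big(T+\Gamma(m)\big). \tag{2}$$

The first bound holds from any starting vertex, by restarting at the first visit to $v$ in $I$. For the second, use

$$z(I)^2\le2\sum_{t\in I}z_t\sum_{t'\in I,\,t'\ge t}z_{t'}.$$

The terms with $t'<t+T$ sum to at most $T$. The others have conditional mean at most $\Gamma(m)$ given $V_0,\dots,V_{t+T}$, and these vertices determine $z_t$.

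Let $u_k=\Gamma(M_k)/M_k\le1$ and $\rho_k=2u_k(u_k+2^{-k})$. By (2), both sequences are nonincreasing, and $\mathbb Ez(I)^2\le M_k^2\rho_k$ whenever $|I|\le M_k$.

**Lemma 1 (Fixed Delay).** *Let $\Delta_k^s=\Delta_k\big((z_{t-s})_t\big)$. For all integers $j,s\ge0$,*

$$\sum_{k\ge j}\mathbb E(\Delta_k^s)^2\le21\rho_j .$$

*Proof.* We first find one good delay. Let $y$ be the count sequence of a stationary walk, let $H$ be its hitting time of $v$, and put $\bar y_k=y[0,M_k)/M_k$. Stationarity and the parallelogram law give

$$\mathbb E\Delta_k(y)^2=\mathbb E\bar y_k^2-\mathbb E\bar y_{k+1}^2.$$

Summing over $k\ge j$,

$$\sum_{s<M_j}\mathbb P(H=s)\sum_{k\ge j}\mathbb E(\Delta_k^s)^2\le\mathbb E\bar y_j^2\le\mathbb P(H<M_j)\,\rho_j .$$

Since $\pi_v>0$, some $s_0<M_j$ satisfies $\sum_{k\ge j}\mathbb E(\Delta_k^{s_0})^2\le\rho_j$.

We now compare delays. Given $s$, let $i\ge j$ be minimal with $s\le M_i$. For $k\ge i$,

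$$\Delta_k^0-\Delta_k^s=\frac{z[2M_k-s,2M_k)-2z[M_k-s,M_k)}{2M_k}.$$

This has $L^2$ norm at most $\frac32\,2^{i-k}\sqrt{\rho_j}$. Therefore

$$\sum_{k\ge i}\mathbb E(\Delta_k^0-\Delta_k^s)^2\le3\rho_j.$$

Apply this once to $s_0$, for which $i=j$, and once to $s$. The triangle inequality gives

$$\sum_{k\ge i}\mathbb E(\Delta_k^s)^2\le(1+2\sqrt3)^2\rho_j\le20\rho_j .$$

If $i>j$, then $s>M_{i-1}$, so $\Delta^s_k=0$ for $j\le k\le i-2$. The remaining level $k=i-1$ contributes at most $\rho_i\le\rho_j$. ∎

To sum over all pairs, we need a bound proportional to the frequency of the pair. It comes from the following observation: if a pair is rare overall but frequent after a visit to $v$, then $v$ is unlikely to have been reached.

**Lemma 2 (Random Delay).** *Let $y_t=z_{t-H}$, where the integer $H\ge0$ is independent of $z$. Put $\mu_k=\mathbb Ey[0,M_k)/M_k$. For every $\theta\ge0$,*

$$\sum_{k:\ \mu_{k+2}\le\theta}\mathbb E\Delta_k(y)^2\le1344\,\theta .$$

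*Proof.* Levels with $u_k=0$ contribute nothing. Divide the other levels in the sum into groups

$$\mathcal K_i=\{k:\ \mu_{k+2}\le\theta,\ 2^{-i-1}<u_k\le2^{-i}\},\qquad i\ge0.$$

Let $j$ be the smallest element of a nonempty group $\mathcal K_i$, and let $k'\in\mathcal K_i$. Counting only the first $M_{k'}$ steps from time $H$ gives

$$\theta\ge\mu_{k'+2}\ge\mathbb P(H<2M_{k'})\,u_{k'}/4 .$$

If $H\ge2M_{k'}$, then $\Delta_k(y)=0$ for all $k\le k'$. Lemma 1 and $u_j<2u_{k'}$ therefore give

$$\sum_{k=j}^{k'}\mathbb E\Delta_k(y)^2\le21\rho_j\,\frac{4\theta}{u_{k'}}\le336\,\theta\,(2^{-i}+2^{-j}).$$

Since $k'$ was arbitrary, this bounds the whole group. Different groups have different $i$ and different $j$, so the total is at most $336\,\theta\,(2+2)$. ∎

For a random vector $X$ with independent copy $X'$, define

$$h(X)=\big(\mathbb E\langle X,X'\rangle^2\big)^{1/2}=\|\mathbb E\,X\otimes X\|_{\mathrm{HS}} .$$

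We use three properties:

$$h(X)\le\mathbb E\|X\|^2,\qquad h(X_1+X_2)\le2h(X_1)+2h(X_2),\qquad h(\operatorname{Sym}X)\le h(X). \tag{3}$$

The first is Cauchy–Schwarz. The second holds because the Hilbert–Schmidt norm is monotone on positive semidefinite operators. The third holds because $\operatorname{Sym}$ is an orthogonal projection.

**Theorem 3 (Fluctuations Across Walk Lengths).** *For every $j\ge0$ there are numbers $\alpha_k\ge0$ with $\sum_{k\ge j}\alpha_k\le27000$ such that*

$$h(D_k)\le\alpha_k+40\,U(M_j)\qquad\text{for all }k\ge j .$$

*Proof.* Write $U=U(M_j)$. Consider the matrices

$$y_t=Y_t\mathbf 1\{t\ge bM_j\},\qquad \Delta_k=\Delta_k(y),\qquad \mu_k=\mathbb Ey[0,M_k)/M_k.$$

Each entry $(v,c)$ of $y$ satisfies the hypothesis of Lemma 2, with $H$ the first visit to $v$ at or after time $bM_j$.

Let $F_k=\{e:\mu_{k+2}(e)>4\omega(e)\}$ be the set of over-represented pairs. Put $w_k=\mathbb E\|\Delta_k\mathbf 1_{F_k^c}\|^2$. Lemma 2 with $\theta=4\omega(e)$, summed over $e$, gives

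$$\sum_kw_k\le5376.$$

We next bound the contribution of $F_k$ for $k\ge j$. The matrix $\operatorname{Sym}\mu_{k+2}$ equals $\mathbb EA(M_{k+2})$ if $b=0$. It equals $\sum_{i=j}^{k+1}2^{i-k-2}\,\mathbb EA(M_i)$ if $b=1$. In both cases $\operatorname{Sym}\mu_{k+2}\le\omega+r$ entrywise, for a nonnegative matrix $r$ with $\|r\|\le U$. On $F_k$ we thus have

$$\mu_{k+2}\le2\omega+2r\le\tfrac12\mu_{k+2}+2r,\qquad\text{so}\qquad\mu_{k+1}\le2\mu_{k+2}\le8r .$$

The matrix $B=y[0,M_{k+1})/M_{k+1}$ dominates $|\Delta_k|$ entrywise, and its entries sum to at most one. For an independent copy $B'$, the inner product $\langle B\mathbf 1_{F_k},B'\mathbf 1_{F_k}\rangle$ lies in $[0,1]$. Hence

$$h(\Delta_k\mathbf 1_{F_k})^2\le\mathbb E\langle B\mathbf 1_{F_k},B'\mathbf 1_{F_k}\rangle=\|\mu_{k+1}\mathbf 1_{F_k}\|^2\le64U^2 .$$

By (3), $h(\Delta_k)\le2w_k+16U$.

Finally, for $k\ge j$ we have $D_k=\frac12\operatorname{Sym}\Delta_k$ if $b=0$, and $D_k=\operatorname{Sym}(\Delta_{k+1}-\frac12\Delta_k)$ if $b=1$. In both cases

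$$h(D_k)\le2h(\Delta_{k+1})+\tfrac12h(\Delta_k).$$

The theorem follows with $\alpha_k=4w_{k+1}+w_k$. ∎

### 4.2 Convergence Rates

Write $d_k=\mathbb ED_k$ and $h_k=h(D_k)$.

**Lemma 4 (Cost and Reliability of a Test).** *Let $k<J$.*

1. *If $\|d_k\|\le\sigma_k$, then Test($k$) accepts almost surely. In expectation it uses at most $305(h_k+\sigma_k)/\sigma_k^2$ walks.*
2. *If $\|d_k\|\ge3\sigma_k$, then the probability that it ever accepts is at most $1/9$.*

*Proof.* We drop the index $k$. Let $\Sigma$ be the covariance of $D$, so that $\|\Sigma\|_{\mathrm{HS}}\le h$. For a fixed sample size $n$,

$$\mathbb EZ=\|d\|^2,\qquad\operatorname{Var}Z=\frac{2\langle d,\Sigma d\rangle}n+\frac{\|\Sigma\|_{\mathrm{HS}}^2}{n^2}\le\frac{2\|d\|^2h}n+\frac{h^2}{n^2}. \tag{4}$$

The statistic $W$ has the same form, with $D\otimes D$ in place of $D$. Since $\|D\|\le1$, we have $h(D\otimes D)\le h$. Thus

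$$\mathbb EW=h^2,\qquad \operatorname{Var}W\le2h^3/n_0+h^2/n_0^2.$$

If $h\ge\sigma$, then $n_0h\ge100$, and Chebyshev's inequality gives $\mathbb P(W<h^2/4)\le0.04$. If $h<\sigma$, then $\hat h\ge h$ always. In either case $\mathbb P(\hat h<h)\le0.04$. Also $\mathbb E\hat h\le2h+\sigma$.

Given $\hat h\ge h$, we have $h/n\le\sigma^2/20$. The distance from $\mathbb EZ$ to the threshold is at least $3\sigma^2$ in case 1, and at least $\frac59\|d\|^2$ in case 2. By (4) and Chebyshev's inequality, the vote is then wrong with probability at most $0.04$ in both cases.

Each round is therefore correct with probability at least $0.9$. Since $\sigma<1$, a round uses at most $244(h+\sigma)/\sigma^2$ walks in expectation.

The vote margin is a nearest-neighbour random walk, and the test accepts when it reaches $1$. In case 1 this takes at most $5/4$ rounds in expectation, and Wald's identity gives the cost. In case 2 it happens with probability at most $1/9$. ∎

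We can now state the main result.

**Theorem 5 (Convergence Rate of the Self-Tuned Corpus).** *Let $K\ge6T$. For every strongly connected graph and every starting distribution, the corpus of Algorithm 2 satisfies*

$$\mathbb P\left(\Big\|\frac m{|\mathcal D|}-\omega\Big\|\le C\,\varepsilon^\star(K)\right)\ge1-\delta .$$

*Proof.* Define two deterministic levels.

- Let $k_+$ be the least $k<J$ with $U(M_k)\le\sigma_k$, or $J$ if there is none.
- Let $k_-$ be one more than the largest $k<J$ with $\|d_k\|>3\sigma_k$, or $0$ if there is none.

For $k_+\le k<J$ we have $\|d_k\|\le U(M_{k_+})\le\sigma_k$. In particular $k_-\le k_+$.

*The selected level lies in $[k_-,k_+]$.* Apply Theorem 3 with $j=k_+$. Since $\sum_{k<J}\sigma_k<3.5$,

$$\sum_{k_+\le k<J}(h_k+\sigma_k)\le27000+41\sum_{k<J}\sigma_k\le27200. \tag{5}$$

Consider a descent without its budget restriction. By Lemma 4, the expected cost of all tests with $k_+\le k<J$ is at most

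$$\sum_{k_+\le k<J}5M_k\cdot\frac{305(h_k+\sigma_k)}{\sigma_k^2}\le1525\cdot27200\,\frac{K_0}\Lambda\le\frac{K_0}{10}.$$

By Markov's inequality, the actual descent returns a level above $k_+$ with probability at most $1/10$. It returns a level below $k_-$ only if Test($k_--1$) accepts, which has probability at most $1/9$.

Each descent therefore ends in $[k_-,k_+]$ with probability at least $3/4$. By Hoeffding's inequality, $\hat\ell\in[k_-,k_+]$ with probability at least $1-e^{-R/8}\ge1-\delta/2$.

*Every level in this interval is accurate.* The bias at level $k_+$ is at most $2\sigma_{k_+}$. This holds by definition if $k_+<J$, and because every bias is at most $2$ if $k_+=J$. For $\ell\in[k_-,k_+]$,

$$\|\mathbb EA(M_\ell)-\omega\|\le2\sigma_{k_+}+2\sum_{k=\ell}^{k_+-1}3\sigma_k\le17\sigma_{k_+}.$$

We also have $L(M_\ell)\le3M_\ell\le K/2$. For $\ell=0$ this follows from $K\ge6T$, and otherwise from $\sigma_{\ell-1}<1$. Hence $N\ge K/(12M_\ell)$ when $\hat\ell=\ell$.

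The final walks are independent of $\hat\ell$. By (A1) in the Appendix, with conditional probability at least $1-\delta/2$ their mean is within $3\sqrt{\lambda/N}\le\sigma_\ell$ of its expectation. The total error is then at most $18\sigma_{k_+}$.

*Comparison with the benchmark.* Fix $M\ge1$. If $k_+=0$ or $M>M_{k_+-1}$, then $M_{k_+}\le2L(M)$. Since $R\le10\lambda$, this gives

$$\sigma_{k_+}^2\le40\Lambda\lambda L(M)/K.$$

Otherwise $U(M)\ge U(M_{k_+-1})>\sigma_{k_+}/\sqrt2$. Taking the infimum over $M$ shows that $\sigma_{k_+}\le C\varepsilon^\star(K)$. ∎

**Corollary 6 (Rates Without Prior Knowledge).** *With probability at least $1-\delta$, the error of Algorithm 2 is at most*

$$C\Big[(g\lambda/K)^{1/3}+(T\lambda/K)^{1/2}\Big].$$

*If $b=1$ and the graph is aperiodic with mixing time $t_{\rm mix}$, then on the same event the error is also at most*

$$C\sqrt{\lambda(T+t_{\rm mix}\log K)/K}.$$

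*Proof.* For the first bound, use $U(M)\le2g/M$ with $M=1+\lfloor(g^2K/\lambda)^{1/3}\rfloor$. For the second, (A4) gives $U(M)\le2\cdot2^{-\lfloor M/t_{\rm mix}\rfloor}$. Take $M=t_{\rm mix}\lceil\log_2K\rceil$. ∎

For comparison, we consider two variants of the problem. The first allows only planned rules.

The second replaces the co-occurrence matrix by one *bounded objective* $\varphi(X)=\sum_e\varphi_eX(e)$, with known coefficients $|\varphi_e|\le1$. The second-stage objective of [2] has this form at a fixed embedding, after scaling. In this variant the error, $U$, $g$ and $\varepsilon^\star$ are all defined from $\langle X,X'\rangle=\varphi(X)\varphi(X')$.

**Proposition 7 (Logarithmic Overhead Suffices).** *Let $K\ge6T$ and suppose that $K'=K/\log_2K\ge6T$. With budget $K$, error $C\varepsilon^\star(K')$ can be attained with probability at least $1-\delta$:*

1. *by a planned rule, for the co-occurrence matrix;*
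2. *by a sequential rule, for any bounded objective.*

*Proof.* Define $K_0$, $\sigma_k$, $J$ and $k_\pm$ from $K'$. Then $J+1\le\log_2K$.

For part 1, replace each descent by the following procedure. At every level $k<J$, compute $Z$ from two samples of size $n=\lfloor K_0/(6M_k)\rfloor\ge\Lambda/(12\sigma_k^2)$. Return one more than the largest $k$ with $Z>4\sigma_k^2$, or $0$ if there is none.

By (4) and $h_k\le1$, a level $k\ge k_+$ exceeds its threshold with probability at most $4h_k/\Lambda$. By (5), these probabilities sum to less than $0.01$. If $k_->0$, level $k_--1$ fails to exceed its threshold with probability at most $0.04$, as in Lemma 4. So the returned level lies in $[k_-,k_+]$ with probability at least $3/4$. Sample the final corpus of every level in advance, and conclude as in Theorem 5. The cost is at most $(J+1)K'\le K$.

For part 2, let each descent spend $K_0\log_2K$ moves. Replace (5) by the trivial bound $2J$. The rest of the proof of Theorem 5 is unchanged. ∎

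### 4.3 Optimality of the Rates

We first show that knowing $g$ does not improve the rate. In particular, the rule of [2] is minimax optimal when it is given the correct constant.

**Theorem 8 (Lower Bound for Known $g$).** *Let $\delta\le1/8$, $\bar g\ge1$ and $K\ge2\bar g\lambda$. Consider any rule, which may know $\bar g$. There is an undirected two-vertex graph with uniform start and $g\le\bar g$ on which its error in the entry $(1,1)$ is at least $\frac17(\bar g\lambda/K)^{1/3}$ with probability at least $\delta$.*

*Proof.* Put

$$\varepsilon=\Big(\frac{\bar g\log(1/(4\delta))}{7K}\Big)^{1/3}\le\frac12,\qquad \tau=\frac{\bar g}{\varepsilon}\ge2.$$

Consider the two reversible chains

$$P_\pm(1,2)=\frac{1\mp\varepsilon}{2\tau},\qquad P_\pm(2,1)=\frac{1\pm\varepsilon}{2\tau}.$$

They have $\pi_\pm(1)=(1\pm\varepsilon)/2$ and $\|fP_\pm^t-\pi_\pm\|_1=\varepsilon(1-1/\tau)^t$. Hence $g\le\varepsilon\tau=\bar g$. By symmetry and the row sums of $\omega$,

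$$\omega_+(1,1)-\omega_-(1,1)=\omega_+(1,1)-\omega_+(2,2)=\varepsilon .$$

Starting a walk has the same law under both chains. Each extension contributes relative entropy at most $7\varepsilon^2/\tau$, by (A3). The chain rule bounds the relative entropy of the whole record by $7K\varepsilon^3/\bar g=\log(1/(4\delta))$.

By (A3), every test between the chains errs with probability at least $\delta$ under one of them. An estimate with error below $\varepsilon/2$ identifies the chain. The claim follows from $\log(1/(4\delta))\ge\lambda/4$. ∎

For $\bar g\ge T$, this matches Corollary 6 in $g$, $K$ and $\delta$. We next show that the logarithm in Proposition 7 cannot be removed.

**Theorem 9 (Logarithmic Overhead Is Necessary).** *Fix $T$ and let $K$ be sufficiently large. In each setting below, every rule has error at least*

$$c\,(\bar g\log K/K)^{1/3}$$

*with probability at least $1/5$, for some $\bar g\in[T,K^{3/4}]$ and some instance with $g\le\bar g$:*

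1. *planned rules estimating the entry $(1,1)$ on undirected graphs;*
2. *arbitrary rules estimating a bounded objective on directed graphs.*

*Proof.* Let $\tau_1<\dots<\tau_n$ be the powers of two in $[K^{1/2},K^{3/4}]$, so that $n\asymp\log K$. For large $K$, all values of $\varepsilon$ below are at most $1/2$, and all values of $\bar g$ lie in $[T,K^{3/4}]$.

*Part 1.* Let $L_1,L_2,\dots$ be the planned lengths, and put

$$I(\tau)=\sum_i\min\{1,(L_i/\tau)^2\}.$$

Summing two geometric series gives $\sum_k\tau_kI(\tau_k)\le4K$. Fix $\tau=\tau_k$ with $I(\tau)\le4K/(n\tau)$. Choose a rational $\varepsilon$ with

$$\frac{n\tau}{16K}\le\varepsilon^2\le\frac{n\tau}{8K},$$

and put $\bar g=\varepsilon\tau$. Then $\varepsilon^3\ge n\bar g/(16K)$.

We construct a graph for each sign $\zeta=\pm1$. It has two sides $s=\pm1$, and each side is a path of three parts:

- a hub $o_s$;
- an inner block of $p$ vertices;
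- an outer block of $p(1+s\zeta\varepsilon)$ vertices.

Here $p$ is large and $p\varepsilon$ is an integer. The walk moves to each adjacent part with probability $1/\tau$ and otherwise stays in its part. After every step it is uniform within its part. The start $f$ gives mass $1/6$ to each hub and is uniform on the other vertices.

Let $\pi$ give mass $(3+s\zeta\varepsilon)/18$ to each part of side $s$, spread uniformly. Link the hubs by $P(o_s,o_{-s})=\eta/\pi(o_s)$, taking this probability from their loops. For small $\eta>0$ the chain is irreducible and reversible with respect to $\pi$. It is therefore the walk on an undirected weighted graph.

Put $a=s\zeta\varepsilon/18$. On the three parts of side $s$, the measure $f-\pi$ has masses $(-a,-a,2a)$. The measure $\xi$ with masses $(0,a\tau,3a\tau)$, uniform on each part, solves $\xi(I-P)=f-\pi$ for every $\eta$. By (1), $g\le8\varepsilon\tau/9\le\bar g$.

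Label $o_+$ as vertex $1$. Then

$$\omega(1,1)=\frac{3+\zeta\varepsilon}{18}\cdot\frac1T\sum_{r=1}^TP^r(1,1).$$

As $\eta\to0$, the last factor tends to a limit that is independent of $\zeta$ and at least $(1-1/\tau)^T\ge3/4$. For small $\eta$, the two targets thus differ by at least $\varepsilon/13$.

Label the block vertices by a uniformly random permutation. As $p\to\infty$ and $\eta\to0$, the probability of repeating a block vertex or crossing the link tends to zero. Up to vanishing total variation, the record can therefore be generated from the following data for each walk: its sequence of parts, and its side if it visits a hub.

The sequence of parts has the same law for both $\zeta$. The side is a fair sign unless the walk starts in an outer block, in which case it has mean $\zeta\varepsilon$. A walk starts there with probability $1/3$. It then needs two inward moves to reach a hub, which within $L_i$ steps has probability at most $\min\{1,(L_i/\tau)^2\}$.

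The two sign laws have relative entropy $\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}\le3\varepsilon^2$. The data therefore have relative entropy at most $\varepsilon^2I(\tau)\le1/2$. By (A3), the error is at least $\varepsilon/26$ with probability at least $1/4-o(1)$ for one value of $\zeta$. Averaging gives a fixed labelling with this property.

*Part 2.* The vertices are $(i,s)$, with layer $i\in\{1,\dots,n\}$ and sign $s=\pm1$. From layer $i$ the walk stays at its vertex with probability $1-1/\tau_i$. Otherwise it moves to the next layer, cyclically, and draws a fresh sign. It starts in layer $1$ with a fair sign. Let $\varphi_{(v,c)}$ be the sign of $v$.

Under hypothesis $0$ all signs are fair, so $\varphi(\omega)=0$ and $g=0$. Under hypothesis $k$, where $1\le k<n$, signs drawn on entering layers above $k$ have mean

$$\varepsilon_k=\sqrt{(n-1)\tau_k/(4K)},$$

and all other signs are fair. The stationary mass of layer $i$ is proportional to $\tau_i$, so $\varphi(\omega)\ge\varepsilon_k/2$.

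We bound $g$ under hypothesis $k$. For the layer chain, $\xi(I-P)=f-\pi$ has the solution $\xi_i=\tau_i\,\pi(\text{layers}>i)$. The measure $(\tau_i)$ is invariant, so $0\le(\xi P^t)_i\le\tau_i$ for all $t$.

By (1), over any time interval, the expected time spent in layers $\le k$ differs from its stationary value by at most $\sum_{i\le k}\tau_i\le2\tau_k$. The expected sum of signs over any interval therefore has bias at most $2\varepsilon_k\tau_k$. The sums defining $g$ are convex combinations of such biases. Hence

$$g\le\bar g_k:=2\varepsilon_k\tau_k,\qquad \varepsilon_k^3=(n-1)\bar g_k/(8K).$$

Let $t_i$ be the expected number of extensions that the rule makes from layer $i$ under hypothesis $0$. Then $\sum_it_i\le K$. A fair sign has relative entropy $-\frac12\log(1-\varepsilon_k^2)\le\varepsilon_k^2$ with respect to a biased one. So the record under hypothesis $0$ has relative entropy at most $\varepsilon_k^2\sum_{i\ge k}t_i/\tau_i$ with respect to hypothesis $k$. Since

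$$\sum_{k<n}\tau_k\sum_{i\ge k}\frac{t_i}{\tau_i}\le2K,$$

this is at most $1/2$ for some $k$. By (A3), the error is at least $\varepsilon_k/4$ with probability at least $1/4$ under hypothesis $0$ or hypothesis $k$. Both satisfy $g\le\bar g_k$. ∎

## 5 Results & Discussion

The table gives the optimal order of the error for fixed $T$, fixed $\delta\le1/8$ and $g\ge T$. When $g$ is unknown, the logarithmic factors are the smallest that a single rule can achieve for all $g$ simultaneously.

| Target | Information and sampling | Optimal error |
|---|---|---|
| Co-occurrence matrix | $g$ known | $(g/K)^{1/3}$ |
| Co-occurrence matrix | $g$ unknown, sequential | $(g/K)^{1/3}$ |
| Co-occurrence matrix | $g$ unknown, planned | $(g\log K/K)^{1/3}$ |
| Bounded objective | $g$ unknown, sequential | $(g\log K/K)^{1/3}$ |

The difference between the second and fourth rows comes from the Markov property. A general objective can fluctuate at every time scale, because the walk can carry it through a new region at each scale. The count of a pair $(v,c)$ restarts at each visit to $v$, which ties its fluctuations to those of the stationary walk.

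These are statements about rates. The constants from our proofs are too large for practical use, and we report no experiments. As in [2], the benchmark uses the worst-case fluctuation term $N^{-1/2}$. We do not claim to match the exact error of the best pair $(N,L)$ on graphs where the variance is much smaller.

## 6 Conclusion

The number and length of DeepWalk's random walks can be chosen from the walks alone, at a constant-factor cost in the error bound. The constant does not depend on the graph, the starting distribution, the window or the budget. The resulting rate cannot be improved by knowing the bias constant, and no planned schedule attains it for all graphs. Finding a version with small constants, and one that also adapts to the variance, are natural next steps.

## Appendix: Standard Results Used

**(A1) Bounded differences [16].** Suppose that changing any one of $N$ independent inputs changes a function by at most $a$. Then the function exceeds its mean by $t$ with probability at most $e^{-2t^2/(Na^2)}$. Hoeffding's inequality is a special case.

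Apply this to the distance between the mean of $N$ i.i.d. vectors of norm at most one and its expectation. That distance has mean at most $N^{-1/2}$, and $a=2/N$. With probability at least $1-\delta/2$, it is therefore at most $(1+\sqrt{2\lambda})/\sqrt N\le3\sqrt{\lambda/N}$.

**(A2) Biased votes.** Consider a walk on $\mathbb Z$ from $0$ that steps up with probability $q$ and down otherwise. If $q<1/2$, it reaches $1$ with probability $q/(1-q)$. If $q>1/2$, it does so after $1/(2q-1)$ steps in expectation. By Wald's identity, the expected total cost of i.i.d. rounds up to a stopping time is the expected number of rounds times the expected cost of one.

**(A3) Two-point testing [17, Ch. 2].** If two laws have relative entropy $\kappa$, the two error probabilities of any test between them sum to at least

$$\max\Big\{1-\sqrt{\kappa/2},\ \tfrac12e^{-\kappa}\Big\}.$$

The relative entropy of a Bernoulli($q$) law with respect to a Bernoulli($q'$) law is at most $(q-q')^2/(q'(1-q'))$.

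**(A4) Mixing [18, Sec. 4.5].** For an irreducible aperiodic chain, $\|fP^t-\pi\|_1\le2\cdot2^{-\lfloor t/t_{\rm mix}\rfloor}$. Here $t_{\rm mix}$ is the total variation mixing time at level $1/4$.

## References

[1] B. Perozzi, R. Al-Rfou and S. Skiena, "DeepWalk: Online learning of social representations," *KDD*, 2014.

[2] D. Kloepfer, A. I. Aviles-Rivero and D. Heydecker, "Delving into deep walkers: A convergence analysis of random-walk-based vertex embeddings," arXiv:2107.10014, 2021.

[3] J. Qiu, Y. Dong, H. Ma, J. Li, K. Wang and J. Tang, "Network embedding as matrix factorization: Unifying DeepWalk, LINE, PTE, and node2vec," *WSDM*, 2018.

[4] J. Qiu, C. Wang, B. Liao, R. Peng and J. Tang, "A matrix Chernoff bound for Markov chains and its application to co-occurrence matrices," *NeurIPS*, 2020.

[5] L. Leskelä and M. Dreveton, "Robust estimation of a Markov chain transition matrix from multiple sample paths," *Statistica Neerlandica*, vol. 80, e70023, 2026.

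[6] D. Hsu, A. Kontorovich, D. A. Levin, Y. Peres and C. Szepesvári, "Mixing time estimation in reversible Markov chains from a single sample path," arXiv:1708.07367, 2017.

[7] E. Bensimon, A. Kontorovich and G. Wolfer, "Mixing-agnostic estimation of Markov chains," arXiv:2612.27428, 2026.

[8] W. Whitt, "The efficiency of one long run versus independent replications in steady-state simulation," *Management Science*, vol. 37, 1991.

[9] O. V. Lepski, "On a problem of adaptive estimation in Gaussian white noise," *Theory of Probability and Its Applications*, vol. 35, 1990.

[10] M. B. Giles, "Multilevel Monte Carlo path simulation," *Operations Research*, vol. 56, 2008.

[11] S. X. Chen and Y.-L. Qin, "A two-sample test for high-dimensional data with applications to gene-set testing," *Annals of Statistics*, vol. 38, 2010.

[12] S.-O. Chan, I. Diakonikolas, G. Valiant and P. Valiant, "Optimal algorithms for testing closeness of discrete distributions," *SODA*, 2014.

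[13] U. Feige, P. Raghavan, D. Peleg and E. Upfal, "Computing with noisy information," *SIAM Journal on Computing*, vol. 23, 1994.

[14] R. L. Jones, I. V. Ostrovskii and J. M. Rosenblatt, "Square functions in ergodic theory," *Ergodic Theory and Dynamical Systems*, vol. 16, 1996.

[15] M. Luby, A. Sinclair and D. Zuckerman, "Optimal speedup of Las Vegas algorithms," *Information Processing Letters*, vol. 47, 1993.

[16] C. McDiarmid, "On the method of bounded differences," *Surveys in Combinatorics*, 1989.

[17] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[18] D. A. Levin and Y. Peres, *Markov Chains and Mixing Times*, 2nd ed. American Mathematical Society, 2017.
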